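# The Exponent of the Covering Number in POMDP Learning without Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

How much experience an agent needs before it can predict a partially observable Markov decision process (POMDP) is a basic question in POMDP learning. Earlier work tied the answer to the number $N$ of balls of radius $\delta$ that cover the reachable beliefs, with a bound of order $N^{|A||Z|+1}$ for average squared error $\varepsilon\ge 2\delta$. In this paper, we show that $N^{1+E+o(1)}$ steps of a single trajectory suffice, where $E=\frac{\delta\ln(|A||Z|)}{2\varepsilon(2-\delta)}$. The result holds for every $0<\delta<2$ and every accuracy. It needs no contraction assumption, no bound on the number of states, and no knowledge of $N$. We also show that, for $\varepsilon<1/16$, every learner needs $N^{1+(1-4\sqrt\varepsilon)E-o(1)}$ steps. The exponent is therefore optimal, including its leading constant, as $\varepsilon\to0$.

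## Introduction

A POMDP can have an enormous state space while its reachable beliefs occupy only a few small regions. The *covering number* counts these regions. Hsu, Lee, and Rong (2007) proved that it controls the time needed for approximate planning, and it is natural to ask how it controls the data needed for learning.

Zhang, Littman, and Chen (2012) gave the first answer. Let $N$ be the covering number at radius $\delta$, and let $K=|A||Z|$ be the number of action-observation pairs. Their Proposition 2 states that, for $2\delta\le\varepsilon\le1$, a trajectory of length

$$\mathcal O\!\left(\frac{N^{K+1}}{\varepsilon^3}\ln\frac{N^{K+1}}{\alpha}\right)\tag{1}$$

gives average squared prediction error at most $\varepsilon$ with probability $1-\alpha$. Their argument requires nearby beliefs to keep falling into the same regions, a claim they support by a contraction property and by experiments. It also counts $N^K$ transition graphs, although $N$ labeled nodes with $K$ outgoing edges each admit $N^{NK}$. We use neither step, and we compare our results with (1) as printed.

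Later work has used other complexity measures or studied other tasks. For hidden Markov models, Sharan et al. (2018) predict from windows of length $\mathcal O(\ln|S|/\varepsilon)$, and Han, Jiang, and Wu (2024) obtain optimal prediction rates governed by $|S|^2+|S||Z|$. These bounds grow with the number of states even when $N$ is fixed. Marzen and Crutchfield (2017) bound the predictive information lost by quantizing the beliefs of a known model. Zhu and Lu (2026) apply belief covers to off-policy evaluation under stability assumptions. We know of no earlier improvement of (1) in terms of the covering number alone.

We determine the exponent of $N$ to leading order. It is at most $1+E$, and for $\varepsilon<1/16$ it is at least $1+(1-4\sqrt\varepsilon)E$, where

$$E=\frac{\delta\ln K}{2\varepsilon(2-\delta)}.\tag{2}$$

Throughout the range of (1), this lowers the exponent from $K+1$ to at most $1+\frac16\ln K$. When $\delta=\varepsilon/2$ and $\varepsilon\to0$, both of our bounds tend to $1+\frac18\ln K$. We also give a non-asymptotic upper bound with a larger constant in the exponent.

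The idea behind (2) is a trade-off. A model that rounds its belief to the cover at every step soon loses track of the true belief, and each recovery costs about $\ln N$ in log-likelihood. A model that rounds only once every $m$ steps loses track $m$ times less often, but it has about $NK^m$ parameters. Choosing $m$ to meet the target accuracy gives (2), and our lower bound shows that no learner escapes this trade-off.

## Preliminaries

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, with $|Z|\ge2$. It has transition probabilities $T(s,a,s')$, observation probabilities $\Omega(a,s',z)$ and an initial belief $b_0$. Rewards play no role here. A *belief* is a probability row vector on $S$, and $\|\cdot\|$ is the $L^1$ norm.

We call an element of $\Sigma=A\times Z$ a *letter*, so $K=|\Sigma|$. Let $M_{az}(s,s')=T(s,a,s')\Omega(a,s',z)$, and let $M_w$ be the product of these matrices along a word $w$. Then

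$$P(w|b)=\|bM_w\|,\qquad b^w=\frac{bM_w}{P(w|b)}$$

are the probability of the observations of $w$ given its actions, and the updated belief. We also write $P(z|b,a)$ for $P(az|b)$. The reachable belief space is $\mathcal R(b_0)=\{b_0^w:P(w|b_0)>0\}$.

**Definition 1.** *For given $A$ and $Z$, the class $\mathcal M(N,\delta)$ consists of all POMDPs, with any finite state space, whose $\delta$-covering number is at most $N$. That is, there are beliefs $c_1,\dots,c_N$, not necessarily reachable, such that each $b\in\mathcal R(b_0)$ has $\|b-c_i\|\le\delta$ for some $i$.*

A learner follows one trajectory without reset. At step $t$ it knows the history $h_{t-1}=a_1z_1\dots a_{t-1}z_{t-1}$ and the action $a_t$. It outputs a distribution $\hat P_t$ on $Z$ and then sees $z_t$. With $b_t=b_0^{h_t}$, its error is the quantity bounded in (1):

$$\mathrm{err}_L=\frac1L\sum_{t=1}^L\big[P(z_t|b_{t-1},a_t)-\hat P_t(z_t)\big]^2 .$$

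**Definition 2.** *Let the actions be independent and uniform. The sample complexity $L^*(N,\delta,\varepsilon,\alpha)$ is the least $L_0$ such that, for every $L\ge L_0$, some learner has $\mathrm{err}_L\le\varepsilon$ with probability at least $1-\alpha$ on every POMDP in $\mathcal M(N,\delta)$.*

We compare nonnegative vectors through the *deficit*

$$d(\mu,\nu)=\sum_s\max\{\mu(s)-\nu(s),0\}.$$

It obeys the triangle inequality. For beliefs $b$ and $c$ we have $d(b,c)=\|b-c\|/2$ and $d(b,\nu)\ge1-\|\nu\|$. We write $\mu\wedge\nu$ for the coordinatewise minimum. We use the chain rule for the Kullback–Leibler divergence and Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, where $\mathrm{TV}$ is half the $L^1$ distance.

## A Mixture Algorithm for Learning without Reset

In this section, we define a family of finite models and a learner that averages over them. Prediction by mixtures is classical (Merhav and Feder 1998), and the random jumps below follow the fixed-share method of Herbster and Warmuth (1998).

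### Block Graphs

**Definition 3.** *A block graph with positive integer parameters $(N,m,k,g)$ has a node $(i,w)$ for each label $i\in\{1,\dots,N\}$ and each word $w$ of fewer than $m$ letters. It specifies:*

- *for each node and action, a distribution $q(\cdot|i,w,a)$ on $Z$ whose entries are multiples of $1/(g|Z|)$;*
- *for each label $i$ and each $w\in\Sigma^m$, a sequence $\mathrm{list}(i,w)$ of $k$ labels, with repetitions allowed.*

The *root* of label $i$ is the node $(i,\emptyset)$. A block graph starts at a uniformly random root. At node $(i,w)$ it responds to action $a$ in one of two ways.

- With probability $1/g$ it *jumps*: it emits a uniform observation and moves to a uniformly random root.
- Otherwise it emits $z\sim q(\cdot|i,w,a)$ and moves to $(i,waz)$. If $waz$ has $m$ letters, it moves instead to the root of a uniformly chosen entry of $\mathrm{list}(i,waz)$.

Let $Q_G(h)$ be the probability that the graph $G$ emits the observations of $h$ in response to the actions of $h$.

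### The Mixture

Give the parameters $(N,m,k,g)$ the weight $\omega(N)\omega(m)\omega(k)\omega(g)$, where $\omega(x)=\frac1{x(x+1)}$. Divide this weight equally among the graphs with those parameters. This defines a probability distribution $\pi$ on block graphs, and we set $Q=\sum_G\pi(G)Q_G$.

**Algorithm 1: Block-Graph Mixture**

```
Input: A, Z.
h = empty history;
for t = 1, 2, ... do
    receive a_t;
    predict Q(h a_t z) / Q(h) for each z in Z;
    receive z_t and append a_t z_t to h;
```

The algorithm is not told $N,\delta,\varepsilon,\alpha$ or $L$. When these are known, the finitely many graphs with one choice of parameters suffice. Our results concern sample size, and we make no claim of computational efficiency.

## The Covering Number and the Sample Complexity of POMDP Learning

In this section, we state five lemmas, derive two upper bounds and a lower bound, and combine them into the main result. All proofs are in the Appendix.

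### Upper Bounds

The results of this subsection allow any action rule that depends only on the history and on independent randomness.

Lemma 1 reduces prediction error to a log-likelihood ratio. It combines a standard exponential-moment argument (Zhang 2006) with Pinsker's inequality for Rényi divergence (Gilardoni 2010).

**Lemma 1.** *For $0<\beta<1$, with probability at least $1-\alpha/2$, Algorithm 1 satisfies*

$$2(1-\beta)L\,\mathrm{err}_L\le\ln\frac{P(h_L|b_0)}{Q(h_L)}+\frac1\beta\ln\frac2\alpha .$$

To bound this ratio, it is enough to exhibit one good path through one graph. Say that a graph *fits* beliefs $c_1,\dots,c_N$ if

$$q(z|i,w,a)\ge(1-1/g)P(z|c_i^w,a)\quad\text{whenever }P(w|c_i)>0.$$

Such distributions $q$ always exist, because $\sum_z\lceil(g-1)|Z|p(z)\rceil\le g|Z|$ for every distribution $p$.

A *parse* of a history marks $J$ of its letters as jumps. The other letters form $J+1$ possibly empty *segments*. Each segment is cut from the left into full blocks of $m$ letters, followed by one possibly empty block of fewer than $m$ letters. Each block receives a label. Within a segment, the block after a full block $w$ with label $i$ must take its label from $\mathrm{list}(i,w)$. The *ratio* of a block $w$ with label $i$ is $P(w|c_i)/P(w|b)$, where $b$ is the true belief at the start of that block.

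**Lemma 2.** *Let a graph with parameters $(N,m,k,g)$, $g\ge2$, fit $c_1,\dots,c_N$. If $h_L$ has a parse with $J$ jumps whose block ratios have product $\Pi>0$, then*

$$\ln\frac{P(h_L|b_0)}{Q(h_L)}\le\Delta+(J+1)\ln(gN|Z|)+\frac Lm\ln k+\frac{2L}{g-1}+\ln\frac1\Pi ,$$

*where $\Delta=\mathcal O(kNK^m\ln(gN))$ with an absolute constant.*

We build parses by following the true belief with an approximation $\nu$. Errors of repeatedly simplified beliefs were studied by Boyen and Koller (1998) and McAllester and Singh (1999). We leave $\nu$ unnormalized and divide it by the *true* observation probability. The deficit then cannot grow in expectation, whether or not beliefs contract.

**Lemma 3.** *Let $b$ be a belief, $\nu\ge0$ a vector and $a$ an action. Draw $z\sim P(\cdot|b,a)$ and set*

$$\tilde\nu=\frac{\nu M_{az}}{P(z|b,a)}.\tag{3}$$

*Then $\mathbf E\|\tilde\nu\|\le\|\nu\|$ and $\mathbf E\,d(b^{az},\tilde\nu)\le d(b,\nu)$.*

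Lemma 4 turns this into a bound on how often the approximation must be restarted.

**Lemma 4.** *Let $u,v>0$, and let $\Phi_t\ge1$ be a function of $h_t$. Suppose that step $t$ first produces $\tilde\Phi_t\ge0$, with $\mathbf E[\tilde\Phi_t|h_{t-1}]\le\Phi_{t-1}$, and is then of one of three kinds, determined by $h_t$:*

- *an ordinary step, with $\Phi_t=\tilde\Phi_t$;*
- *a rounding, with $\Phi_t\le e^u\tilde\Phi_t$;*
- *a failure, with $\Phi_t\le e^{-v}\tilde\Phi_t$.*

*If the first $L$ steps always contain at most $L/m$ roundings, then with probability at least $1-\alpha/2$ they contain at most $\frac{u}{v}\cdot\frac Lm+\frac1v\ln\frac{2\Phi_0}\alpha$ failures.*

These lemmas already give a bound that is explicit in every parameter.

**Proposition 1.** *Let $0<\delta\le1/2$, $0<\varepsilon\le1$ and $0<\alpha<1$. Put $\Lambda=\ln(400N|Z|/\varepsilon)$ and $m=\lceil5\delta\Lambda/\varepsilon\rceil$. There is an absolute constant $C$ such that, on every POMDP in $\mathcal M(N,\delta)$, Algorithm 1 has $\mathrm{err}_L\le\varepsilon$ with probability at least $1-\alpha$ whenever*

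$$L\ge\frac{C\Lambda}{\varepsilon}\left(NK^m+\ln\frac1\alpha\right).$$

For $2\delta\le\varepsilon$, the power of $N$ here is at most $1+2.5\ln K$, which is below $K+1$ for every $K$. For $\delta\le\varepsilon/(5\Lambda)$, the bound is $NK/\varepsilon$ up to logarithmic factors.

The best constant needs one more idea. Rounding to the center that covers the true belief adds only $\delta/2$ to the deficit, but a graph cannot know which center that is. Lemma 5 supplies a short list that serves almost as well, whichever center is the right one. Its proof is a greedy coverage argument in the style of Nemhauser, Wolsey, and Fisher (1978).

**Lemma 5.** *For beliefs $c_1,\dots,c_N$, a vector $\mu\ge0$ and an integer $k\ge1$, there is a set $U$ of at most $k$ labels such that*

$$d\Big(\mu\wedge c_l,\ \sum_{i\in U}c_i\Big)\le\frac{\|\mu\|}k\quad\text{for every label }l.$$

The list length does not depend on $N$, so choosing from a list costs little compared with a jump.

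**Proposition 2.** *Fix $A$, $Z$, $0<\delta<2$, $0<\varepsilon\le1$, $0<\alpha<1$ and $\xi>0$. For all sufficiently large $N$ and all $L\ge N^{1+E+\xi}$, Algorithm 1 has $\mathrm{err}_L\le\varepsilon$ with probability at least $1-\alpha$ on every POMDP in $\mathcal M(N,\delta)$.*

### A Lower Bound

A cover of radius $\delta$ can overlook anything that happens with posterior probability $\delta/2$. Our hard POMDPs use this probability to memorize a long random key. If the key was memorized, they go on to emit a noisy message that depends on it in an arbitrary way. Keys followed by functions of those keys also appear in the computationally hard instances of Sharan et al. (2018). Here the key is hidden from the cover, and the obstacle is statistical.

**Proposition 3.** *Fix $A$, $Z$, $0<\delta<2$, $0<\varepsilon<1/16$, $0<\alpha<1$ and $\xi>0$, and let the actions be independent and uniform. Let $N$ be sufficiently large and $\sqrt N\le L\le N^{1+(1-4\sqrt\varepsilon)E-\xi}$. Then for every learner there is a POMDP in $\mathcal M(N,\delta)$ on which $\mathrm{err}_L>\varepsilon$ with probability greater than $\alpha$.*

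Propositions 2 and 3 immediately give the main result.

**Theorem 1.** *Fix $A$, $Z$, $0<\delta<2$, $0<\varepsilon\le1$ and $0<\alpha<1$. Then*

$$\limsup_{N\to\infty}\frac{\ln L^*(N,\delta,\varepsilon,\alpha)}{\ln N}\le1+\frac{\delta\ln(|A||Z|)}{2\varepsilon(2-\delta)}.$$

*If $\varepsilon<1/16$, then also*

$$\liminf_{N\to\infty}\frac{\ln L^*(N,\delta,\varepsilon,\alpha)}{\ln N}\ge1+(1-4\sqrt\varepsilon)\,\frac{\delta\ln(|A||Z|)}{2\varepsilon(2-\delta)}.$$

Theorem 1 shows that the radius of the cover puts no floor on the attainable error. A cover at any fixed radius below 2, the diameter of the belief simplex, permits learning to every accuracy. A coarser cover only raises the exponent.

## Comparison with the Earlier Bound

Table 1 evaluates the exponents for the alphabet sizes of the benchmarks in Zhang, Littman, and Chen (2012). We take their radius $\delta=0.2$ and the smallest error that (1) allows, $\varepsilon=0.4$. The entries are worst-case exponents as $N\to\infty$ and are not measured sample sizes.

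| Alphabets of | $K$ | Exponent in (1) | $1+E$, rounded up |
|---|---|---|---|
| Float-reset | 4 | 5 | 1.20 |
| Tiger | 6 | 7 | 1.25 |
| Paint, Network | 8 | 9 | 1.29 |
| Shuttle | 15 | 16 | 1.38 |
| 4×3 Maze | 24 | 25 | 1.45 |
| Cheese Maze | 28 | 29 | 1.47 |

Table 1: Exponents of the covering number.

The improvement in $N$ holds throughout the range of (1), but the comparison in $\varepsilon$ is not uniform. Up to logarithms, the power of $1/\varepsilon$ in Proposition 1 is $1+5(\delta/\varepsilon)\ln K$. This is below 3 only when $\delta/\varepsilon<2/(5\ln K)$. In particular, we do not recover the rate $\varepsilon^{-3}$ stated in (1) when $N$ is fixed and $\varepsilon=2\delta\to0$.

**Open Problem.** Does Proposition 1 remain true with a block length of order $1+(\delta/\varepsilon)\ln(N|Z|)$?

## Conclusion

This paper makes two contributions. First, one parameter-free learner predicts every POMDP with covering number $N$ from $N^{1+E+o(1)}$ steps, without reset or contraction. Second, no learner can improve $E$ by more than a factor $1-4\sqrt\varepsilon$. Together they show that learning is polynomial in the covering number, with a degree that grows like $(\delta/\varepsilon)\ln(|A||Z|)$ for fine covers.

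## Appendix

**Proof of Lemma 1.** Let $p$ and $q$ be the true and predicted distributions at one step. Because of the jumps, $q$ is positive. Put $Y=\sum_zp(z)^{1-\beta}q(z)^\beta$ and $r=p^{1-\beta}q^\beta/Y$. Pinsker's inequality, followed by the Cauchy–Schwarz and triangle inequalities, gives

$$\begin{aligned}-\ln Y&=(1-\beta)\mathrm{KL}(r\|p)+\beta\,\mathrm{KL}(r\|q)\\&\ge2(1-\beta)\mathrm{TV}(r,p)^2+2\beta\,\mathrm{TV}(r,q)^2\\&\ge2\beta(1-\beta)\mathrm{TV}(p,q)^2 .\end{aligned}$$

We have $Y=\mathbf E_{z\sim p}(q(z)/p(z))^\beta$, and $|p(z)-q(z)|\le\mathrm{TV}(p,q)$ for every $z$. Conditioning step by step therefore yields

$$\mathbf E\left[\left(\frac{Q(h_L)}{P(h_L|b_0)}\right)^{\beta}e^{2\beta(1-\beta)L\,\mathrm{err}_L}\right]\le1 .$$

Markov's inequality completes the proof. □

**Proof of Lemma 2.** Each distribution $q(\cdot|i,w,a)$ has at most $\binom{(g+1)|Z|}{|Z|}\le(e(g+1))^{|Z|}$ possible values. There are $N|A|\frac{K^m-1}{K-1}\le2NK^m/|Z|$ such distributions, and the lists can be chosen in $N^{kNK^m}$ ways. Since $\omega(x)\ge1/(2x^2)$, the given graph $G$ has

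$$\ln\frac1{\pi(G)}\le\Delta:=2\ln(4Nmkg)+NK^m\big(k\ln N+2\ln(e(g+1))\big).$$

Consider the path of $G$ described by the parse. Its initial root has probability $1/N$, and each jump contributes $1/(gN|Z|)$. Each of its at most $L/m$ list choices contributes at least $1/k$. A block $w$ with label $i$ contributes at least $(1-1/g)^{2|w|}P(w|c_i)$, because at each letter the path must avoid jumping and then emit the right observation.

On the other hand, $P(h_L|b_0)$ is at most the product of the true block probabilities. Hence

$$\frac{Q_G(h_L)}{P(h_L|b_0)}\ge(gN|Z|)^{-(J+1)}\,k^{-L/m}\,(1-1/g)^{2L}\,\Pi .$$

Now use $Q\ge\pi(G)Q_G$ and $-\ln(1-1/g)\le1/(g-1)$. □

**Proof of Lemma 3.** Every vector $\mu\ge0$ satisfies $\sum_z\|\mu M_{az}\|=\|\mu\|$. Taking $\mu=\nu$ gives the first claim. For the second, let $\mu$ be the positive part of $b-\nu$. Then $bM_{az}-\nu M_{az}\le\mu M_{az}$, so

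$$\mathbf E\,d(b^{az},\tilde\nu)\le\sum_zd(bM_{az},\nu M_{az})\le\sum_z\|\mu M_{az}\|=d(b,\nu).\qquad\square$$

**Proof of Lemma 4.** Let $F_t$ and $B_t$ count the failures and roundings up to time $t$. The process $\Phi_te^{vF_t-uB_t}$ is a nonnegative supermartingale. Since $\Phi_L\ge1$ and $B_L\le L/m$, we get $\mathbf E\,e^{vF_L}\le\Phi_0e^{uL/m}$. Apply Markov's inequality. □

**Proof of Proposition 1.** Pick a reachable belief from each ball of the cover that contains one. Repeating some if necessary, call them $r_1,\dots,r_N$. Every reachable $b$ has a label $i(b)$ with $\|b-r_{i(b)}\|\le2\delta$, that is, $d(b,r_{i(b)})\le\delta$.

Take $k=1$ and $g=\lceil20/\varepsilon\rceil+1\le22/\varepsilon$. Choose a graph that fits $r_1,\dots,r_N$ and has $\mathrm{list}(i,w)=i(r_i^w)$ whenever $P(w|r_i)>0$. This is well defined because $r_i^w$ is then reachable.

We build a parse together with a vector $\nu$. A segment that begins at true belief $b$ starts with label $i(b)$ and $\nu=r_{i(b)}$. At each letter, compute $\tilde\nu$ by (3) and apply the first rule that matches.

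1. If $\|\tilde\nu\|<1/14$, the step is a failure. Mark the letter as a jump and start a new segment.
2. If the letter completes a block $w$ with label $i$, the step is a rounding. Start the next block with label $i'=i(r_i^w)$, and set $\nu=\|\tilde\nu\|r_{i'}$.
3. Otherwise set $\nu=\tilde\nu$.

By induction, $\nu=\lambda r_i^w$, where $i$ and $w$ are the label and the letters so far of the current block. Here $\lambda\ge1/14$ is the product of the block ratios in the current segment. Thus $\Pi\ge14^{-(J+1)}$.

Let $\Phi=\|\nu\|+8d(b,\nu)\ge1$, where $b$ is the current true belief, and define $\tilde\Phi$ in the same way from $\tilde\nu$. Lemma 3 gives the expectation condition of Lemma 4. At the start of a segment, $\Phi\le1+8\delta\le5$. A rounding preserves the norm and adds at most $\delta\|\tilde\nu\|$ to the deficit, so it gives $\Phi\le(1+8\delta)\tilde\Phi$. At a failure, $\tilde\Phi\ge8-7\|\tilde\nu\|>7.5$. Lemma 4 therefore applies with

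$$u=\ln(1+8\delta),\qquad v=\ln\frac{7.5}{1+8\delta}>0.4 .$$

The inequality $x\ln x\le(x-1)\ln7.5$ holds at $x=1$, and it holds at $x=5$ because $5^5<7.5^4$. By convexity it holds at $x=1+8\delta$, where it says that $u\le8\delta v$. So, with probability at least $1-\alpha/2$,

$$J\le8\delta L/m+2.5\ln(10/\alpha).$$

Note that $\ln(14gN|Z|)\le\Lambda$ and $8\delta\Lambda/m\le1.6\varepsilon$. Lemmas 1 and 2 with $\beta=1/10$ now give, with probability at least $1-\alpha$,

$$\begin{aligned}1.8L\,\mathrm{err}_L&\le\Delta+(J+1)\Lambda+0.1\varepsilon L+10\ln(2/\alpha)\\&\le1.7\varepsilon L+\mathcal O\big(\Lambda(NK^m+\ln(1/\alpha))\big).\end{aligned}$$

For a large enough $C$, the last term is at most $0.1\varepsilon L$. □

**Proof of Lemma 5.** Start with $U=\emptyset$, and write $\nu_U=\sum_{i\in U}c_i$. While some label $l$ violates the claim, add it to $U$. Such a label is not already in $U$. For nonnegative numbers $x,y,c$,

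$$\min\{x,y+c\}-\min\{x,y\}\ge\max\{\min\{x,c\}-y,0\}.$$

So each addition increases $\|\mu\wedge\nu_U\|$ by at least $d(\mu\wedge c_l,\nu_U)>\|\mu\|/k$. This norm never exceeds $\|\mu\|$, so there are at most $k$ additions. □

**Proof of Proposition 2.** Put $\tau=\delta/2$, so that $E=\frac{\tau\ln K}{2\varepsilon(1-\tau)}$. Let $c_1,\dots,c_N$ be the centers of the cover. Each reachable $b$ has a label $i(b)$ with $d(b,c_{i(b)})\le\tau$.

*The graph.* Fix $\zeta$ with $E<\zeta\ln K<E+\xi$, and let $m=\lceil\zeta\ln N\rceil$. Let $H$ be a large integer, chosen below independently of $N$, such that $\eta=1/H$ satisfies $\tau+2\eta<1$. Define

$$n_0=1,\qquad k_j=H^2n_j^2,\qquad n_{j+1}=n_jk_j\qquad(0\le j<H).$$

Set $k=\sum_{j<H}k_j$, $g=H$ and $\kappa=\eta/n_H$. These numbers depend only on $H$.

For each $j<H$, each label $i$ and each $w\in\Sigma^m$ with $P(w|c_i)>0$, apply Lemma 5 to the vector $Hn_jc_i^w$ with size $k_j$. We obtain a set $U_j(i,w)$ such that

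$$d\Big((\lambda c_i^w)\wedge c_l,\sum_{i'\in U_j(i,w)}c_{i'}\Big)\le\frac\eta{n_j}\quad\text{for all }l\text{ and all }0\le\lambda\le Hn_j.\tag{4}$$

Choose a graph that fits $c_1,\dots,c_N$ and in which $\mathrm{list}(i,w)$ contains every $U_j(i,w)$.

*Marking the jumps.* We keep the number $j<H$ of full blocks in the current segment and a multiset $U$ of at most $n_j$ candidate labels for the current block. Suppose that this block began at true belief $b$ and consists so far of the word $w$. Let $\lambda_i=P(w|c_i)/P(w|b)$ be the ratio of candidate $i$, and put

$$\nu=\sum_{i\in U}\frac{c_iM_w}{P(w|b)},\qquad X=d(b^w,\nu)+\frac{\eta\|\nu\|}{n_j}.$$

Note that $\|\nu\|=\sum_{i\in U}\lambda_i$. A segment that begins at $b$ starts with $j=0$ and $U=\{i(b)\}$, and hence with $X\le\tau+\eta$.

Appending a letter to $w$ updates $\nu$ according to (3). Call the resulting values $\tilde\nu$ and $\tilde X$, and apply the first rule that matches.

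1. If $\tilde X>1-\eta$, mark the letter as a jump and start a new segment.
2. If $|w|=m$ and $j=H-1$, mark the letter as a jump and start a new segment.
3. If $|w|=m$, discard the candidates with $\lambda_i<\eta/n_j$. Replace each remaining candidate $i$ by its *children*, the elements of $U_j(i,w)$. Increase $j$ by one and start a new block.
4. Otherwise continue the block.

*The effect of Rule 3.* Let $b'=b^w$ and $c'=c_{i(b')}$. Let $\nu^\circ=\sum\lambda_ic_i^w$, summed over the remaining candidates. Let $\nu'$ be the new value of $\nu$, which is the sum of the centers of all children. The discarded mass is at most $\eta$, so

$$d(b',\nu^\circ\wedge c')\le d(b',\nu^\circ)+d(b',c')\le d(b',\tilde\nu)+\eta+\tau .$$

Since $\tilde X\le1$, each $\lambda_i$ is at most $\|\tilde\nu\|\le Hn_j$. Also $\nu^\circ\wedge c'\le\sum(\lambda_ic_i^w)\wedge c'$. Summing (4) over the at most $n_j$ remaining candidates gives $d(\nu^\circ\wedge c',\nu')\le\eta$. Finally, there are at most $n_{j+1}$ children, so $\|\nu'\|\le n_{j+1}$. By the triangle inequality, the new value of $X$ satisfies

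$$X\le\tilde X+\tau+3\eta.\tag{5}$$

Inequality (5) also holds under Rule 2, after which $X\le\tau+\eta$.

*Counting the jumps.* Apply Lemma 4 to $\Phi=1+\eta X$, with Rule 1 as the failures and Rules 2 and 3 as the roundings. Lemma 3 gives the expectation condition. Each rounding uses $m$ letters of its own, and $\Phi_0\le2$. By (5) and the threshold in Rule 1, we may take

$$u=\eta(\tau+3\eta),\qquad v=\ln\frac{1+\eta(1-\eta)}{1+\eta(\tau+\eta)}>0 .$$

Rule 2 is used at most $L/(Hm)$ times. So, with probability at least $1-\alpha/2$,

$$J\le\Big(\frac uv+\eta\Big)\frac Lm+\frac1v\ln\frac4\alpha.\tag{6}$$

*Choosing the labels.* Consider the last nonempty block of a nonempty segment. Its last letter was not a jump, so $\tilde X\le1-\eta$ at that letter, and hence $\|\tilde\nu\|\ge\eta$. Some candidate for this block therefore has ratio at least $\eta/n_j\ge\kappa$. Give the block this label, and label the earlier blocks of the segment by the ancestors of that candidate.

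Each ancestor survived Rule 3, so its ratio is also at least $\kappa$. Empty blocks have ratio 1 and may take any permitted label. We obtain a parse with $\Pi\ge\kappa^{L/m+J+1}$.

*The error bound.* Lemmas 1 and 2 with $\beta=\eta$ show that, with probability at least $1-\alpha/2$,

$$2(1-\eta)L\,\mathrm{err}_L\le\Delta+(J+1)\ln\frac{HN|Z|}\kappa+\frac Lm\ln\frac k\kappa+\frac{2L}{H-1}+H\ln\frac2\alpha .$$

For fixed $H$ we have $\Delta=\mathcal O(N^{1+\zeta\ln K}\ln N)=o(L)$. Dividing by $L$ and using (6), we get, with probability at least $1-\alpha$,

$$2(1-\eta)\,\mathrm{err}_L\le\frac{u/v+\eta}\zeta+\frac2{H-1}+o(1).$$

The term $o(1)$ tends to zero as $N\to\infty$, uniformly over the POMDP and over $L\ge N^{1+E+\xi}$.

As $H\to\infty$, we have $u/v\to\tau/(1-\tau)$, and the choice of $\zeta$ gives $\frac{\tau}{(1-\tau)\zeta}<2\varepsilon$. So we can fix $H$ such that the first two terms on the right sum to less than $2(1-\eta)\varepsilon$. Then $\mathrm{err}_L\le\varepsilon$ for all large $N$. □

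**Proof of Proposition 3.** All asymptotic notation refers to $N\to\infty$ and is uniform over the learner and over $L$ in the stated range. Put

$$\tau=\frac\delta2,\qquad\theta=\varepsilon^{1/4}<\frac12,\qquad\zeta=\frac{(1-4\sqrt\varepsilon)\tau}{2\varepsilon(1-\tau)} .$$

Then $\zeta\ln K=(1-4\sqrt\varepsilon)E$. Let $I$ be the divergence of the distribution $(\frac12+\theta,\frac12-\theta)$ from the uniform one. Its power series gives

$$I=\sum_{j\ge1}\frac{(2\theta)^{2j}}{2j(2j-1)}\le2\theta^2+16\theta^4\Big(\ln2-\frac12\Big)\le2\theta^2(1+2\theta^2).\tag{7}$$

For an integer $r$, set $\ell=r\ln K$, $m=\lceil\zeta\ell\rceil$ and $n=\lfloor\ell/I\rfloor$. Take the largest $r$ with $|Z|(m+n+3)K^r\le N$. Then $\ell=(1+o(1))\ln N$, so for large $N$,

$$\ell^2\le L\le K^{r+m}/\ell.\tag{8}$$

*A codebook.* Name two of the observations $+1$ and $-1$. To *send* a word $\sigma\in\{\pm1\}^n$ means to emit a sequence $z\in\{\pm1\}^n$ with probability $W(z|\sigma)=\prod_t(\frac12+\theta\sigma_tz_t)$. We claim that there are codewords $\sigma^1,\dots,\sigma^{K^r}$ for which the output law $\bar W$ of a uniformly chosen codeword satisfies

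$$\mathrm{KL}(\bar W\,\|\,\text{uniform})=\mathcal O(\sqrt n).\tag{9}$$

This is soft covering (Wyner 1975), and we include the short argument of Hou and Kramer (2013). Draw the codewords independently and uniformly, and draw $z\sim W(\cdot|\sigma^1)$. The variable $V=\ln(2^nW(z|\sigma^1))$ has mean $nI\le\ell$ and variance $\mathcal O(n)$. By symmetry, the expected divergence equals $\mathbf E\ln(2^n\bar W(z))$. Jensen's inequality over the other codewords bounds this by

$$\mathbf E\ln(1+e^{V-\ell})\le\ln2+\mathbf E|V-nI|=\mathcal O(\sqrt n).$$

Fix a codebook that satisfies (9).

*The POMDPs.* For each table $f:\Sigma^{r+m}\times\{1,\dots,r\}\to\{1,\dots,K^r\}$, we define a POMDP that runs in rounds. To *show* a coin means to spend one step emitting $+1$ for heads or $-1$ for tails. All coins are independent. A round has three phases.

1. **Load.** For $r$ steps, emit uniform observations and store the $r$ letters.
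2. **Trial.** Toss a hidden coin with heads probability $\tau$. For $m$ steps, emit uniform observations and append the letters to the store. Under heads, keep all stored letters. Under tails, keep only the latest $r$ at each step. Then show the coin. After tails, begin another trial with the $r$ stored letters. After heads, the $r+m$ stored letters form the *key* $x$ of the round, and message 1 begins.
3. **Message $j$.** Toss a hidden coin, with heads probability $\tau$ if $j<r$ and $0$ if $j=r$. Under heads, store $(x,j)$. Under tails, store only $y=f(x,j)$. In both cases, send $\sigma^{f(x,j)}$ and then show the coin. After heads, begin message $j+1$. After tails, begin a new round.

A state consists of the phase (load, trial or message), the step count within the current load, trial or message, the current coin, the stored data and the latest observation. The function $\Omega$ reads off the last component. The initial belief is a point mass at the start of a load.

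Given $f$, the history determines the state up to the current hidden coin. Until that coin is shown, the observation probabilities do not depend on it. Every reachable belief therefore puts mass at least $1-\tau$ on a single load state or tails state, and so lies within $2\tau=\delta$ of the point mass on that state.

There are at most $|Z|K^r$ load states, $|Z|(m+1)K^r$ tails states of trials, and $|Z|(n+1)K^r$ tails states of messages. Hence each of these POMDPs belongs to $\mathcal M(N,\delta)$.

*The error on one message.* Draw $f$ uniformly at random. By conditioning on its random bits, we may assume that the learner is deterministic. Call a key *new* if no earlier round had the same key.

Condition on a history that ends at the start of message $j$ with a new key $x$. The probability of this history does not depend on the entry $f(x,j)$. That entry is therefore still uniform, and the next $n$ observations have law $\bar W$.

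At step $t$ of the message, let $\sigma_t$ be the codeword symbol, and let the learner give $\pm1$ the probabilities $\frac12+e_\pm$. Then $e_++e_-\le0$ and $|e_+-e_-|\le1$. Given $\sigma_t$ and the learner's information, the expected squared error is

$$\begin{aligned}&\Big(\tfrac12+\theta\sigma_t\Big)(\theta\sigma_t-e_+)^2+\Big(\tfrac12-\theta\sigma_t\Big)(\theta\sigma_t+e_-)^2\\&\qquad\ge\theta^2-\theta\sigma_t(e_+-e_-)-2\theta^2(e_++e_-)\\&\qquad\ge\theta^2-\theta\sigma_t(e_+-e_-).\end{aligned}$$

Let $\bar p_t$ be the probability of $+1$ under $\bar W$, given the earlier observations of the message. Given the learner's information, $\theta\sigma_t$ has mean $\bar p_t-\frac12$. So the expected error at this step is at least $\theta^2-\mathbf E|\bar p_t-\frac12|$.

The chain rule, Pinsker's inequality and (9) give $\sum_t\mathbf E(\bar p_t-\frac12)^2=\mathcal O(\sqrt n)$. By Cauchy–Schwarz, the expected total error on the message is at least $n\theta^2-\mathcal O(n^{3/4})$.

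*The error on one round.* Extend the learner arbitrarily beyond time $L$. Let $D_\rho$ be the length of round $\rho$, and let $Y_\rho\le D_\rho$ be the total squared error during it.

The number of trials in a round is geometric with mean $1/\tau$, and message $j\le r$ occurs with probability $\tau^{j-1}$. So $D_\rho$ is independent of the earlier rounds, has second moment $\mathcal O(\ell^2)$, and has mean $(\bar D+o(1))\ell$, where

$$\bar D=\frac1{\ln K}+\frac\zeta\tau+\frac1{I(1-\tau)} .$$

The key of a round is uniform on $\Sigma^{r+m}$ and independent of the coins and of the earlier rounds. For $\rho\le L$, it is new with conditional probability at least $1-1/\ell$, by (8). Summing over the messages gives

$$\mathbf E[Y_\rho\mid\text{history of the earlier rounds}]\ge(\bar Y-o(1))\ell,\qquad\bar Y=\frac{\theta^2}{I(1-\tau)}.\tag{10}$$

The argument for (10) is unchanged if we also condition on the entries of $f$ used in the earlier rounds, since a new key uses different entries. Let $\mathcal F_{\rho-1}$ denote this enlarged information. It determines $Y_1,\dots,Y_{\rho-1}$.

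We next check that $\bar Y>\varepsilon\bar D$. By (7) and $\theta^2=\sqrt\varepsilon$,

$$\frac{\theta^2-\varepsilon}I\ge\frac{1-\sqrt\varepsilon}{2(1+2\sqrt\varepsilon)}\ge\frac{1-3\sqrt\varepsilon}2 .$$

Since $\sqrt\varepsilon<1/4$, it follows that

$$(1-\tau)(\bar Y-\varepsilon\bar D)=\frac{\theta^2-\varepsilon}I-\frac{1-4\sqrt\varepsilon}2-\frac{\varepsilon(1-\tau)}{\ln K}\ge\frac{\sqrt\varepsilon}2-\frac\varepsilon{\ln2}>0 .$$

*The error on the trajectory.* Fix a constant $D^*$ with $\bar D<D^*<\bar Y/\varepsilon$, and let $R=\lfloor L/(D^*\ell)\rfloor$. By (8), $R\to\infty$. Both

$$\sum_{\rho\le R}(D_\rho-\mathbf ED_\rho)\qquad\text{and}\qquad\sum_{\rho\le R}\big(Y_\rho-\mathbf E[Y_\rho|\mathcal F_{\rho-1}]\big)$$

are sums of martingale differences with variance $\mathcal O(R\ell^2)$. By Chebyshev's inequality, both are $o(R\ell)$ with probability $1-o(1)$. On this event, the first $R$ rounds end by time $L$, and (10) gives

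$$\mathrm{err}_L\ge\frac{(\bar Y-o(1))R\ell}L=\frac{\bar Y}{D^*}-o(1)>\varepsilon .$$

This probability is an average over $f$. So some table $f$ gives $\mathrm{err}_L>\varepsilon$ with probability $1-o(1)$, which exceeds $\alpha$ for large $N$. □
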